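\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\Ot}{\widetilde O}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{U-match factorization in subquadratic space:\\ worst-case compression and lazy cycle representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A U-match decomposition $RM=DC$ of a boundary matrix $D$ holds the bases used in persistent (co)homology. Hang, Giusti, Ziegelmeier and Henselman-Petrusek showed that one stored block suffices to rebuild any row or column of $R^{\pm1}$ and $C^{\pm1}$. For a simplicial complex with $N$ simplices, however, that block can have $\Omega(N^2)$ nonzero entries, and their bound for one look-up is $O(N^2)$.

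We lower both bounds at once, for the decomposition that their algorithm returns. We work over any field and count field elements and field operations. A table of size $\Ot(N^{7/4})$ yields the cycle or cocycle representative of any bar in $\Ot(N^{3/2})$ operations. It also multiplies any of the four matrices by an arbitrary vector in $\Ot(N^{7/4})$ operations. For representatives alone, size and time $\Ot(N^{5/3})$ suffice. Retrieval is exact and deterministic, and a Las Vegas algorithm builds each table within the memory bound of that table.

Two further results concern the exponent $3/2$. Over $\mathbb R$ or $\mathbb C$, with exact unit-cost arithmetic, tables exist that give all these products to any prescribed accuracy in size and time $\Ot(N^{3/2})$. Over a finite field, a deterministic scheme that handles arbitrary (possibly dense) matrices of rank $r$, and sees them only through its table and $Q\le r/2-1$ matrix-vector products, needs a table of size $\Omega(r^2/(Q+1))$.

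\medskip
\noindent\textbf{Key words} persistent homology, matrix reduction, fill-in, block Krylov methods, time-space trade-offs
\end{abstract}

\section{Introduction}

The barcode of a filtered complex is small, but the bases behind it are not. These bases are needed to locate a feature, to find a bounding chain, or to expand a chain in terms of bars. A complex with $N$ simplices has $N$ basis vectors, each with up to $N$ coefficients. Working with them involves two costs.

\begin{enumerate}
\item \emph{Storage.} The boundary matrix is sparse, but elimination can fill it in. The filtration dictates the pivots, so they cannot be chosen to avoid fill-in.
\item \emph{Retrieval.} A vector that is not stored must be recomputed. In general this means solving a sparse linear system, for which the known bounds are quadratic.
\end{enumerate}

Either cost can be made nearly linear if the other is allowed to be quadratic. We show that they can be subquadratic together, in the worst case.

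\subsection{U-match reviewed}

A \emph{U-match decomposition} of $D\in\K^{m\times n}$ is an equation $RM=DC$, where $R$ and $C$ are upper unitriangular and $M$ has at most one nonzero entry in each row and column \cite{HGZH}. The matrix $M$ is determined by $D$. Its nonzero entries are the \emph{pivots}, and there are $r=\operatorname{rank}D$ of them. When $D$ is a boundary matrix, $M$ records the barcode. Cycle representatives are then found among the columns of $R$ and $C$, and cocycle representatives among the rows of $R^{-1}$ and $C^{-1}$.

The central result of \cite[\S8]{HGZH} is a storage and retrieval theorem. Let $\rho$ list the pivot rows of a proper decomposition, meaning one in which the non-pivot columns of $R$ and the non-pivot rows of $C$ are unit vectors. From $D$, $M$ and the block $(R_{\rho\rho})^{-1}$, any row or column of $R$, $R^{-1}$, $C$ or $C^{-1}$ can be rebuilt in $O(mn)$ time.

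\subsection{Fill-in}

The stored block is very sparse in the experiments of \cite{HGZH}. In the worst case it is full.

\begin{example}
Take a path with vertices $v_0,\dots,v_r$, listed in that order. List its edges as $v_{r-1}v_r,\ v_{r-2}v_{r-1},\dots,v_0v_1$. Row reduction of the boundary matrix adds each finished row to the row above it. The row of $R^{-1}$ indexed by $v_i$ is therefore the indicator of $\{v_i,\dots,v_r\}$, and $(R_{\rho\rho})^{-1}$ has $r(r+1)/2$ nonzero entries.
\end{example}

\subsection{Checkpoints}

Our scheme does not depend on the factors being sparse. If the pivots are listed by column, the decomposition reduces to an LU factorization of a sparse $r\times r$ matrix $A$. Each representative then solves a linear system whose matrix is a leading principal submatrix of $A$.

Eberly et al.\ \cite{E06,E07} showed how to preprocess \emph{one} sparse matrix so that later systems are solved in subquadratic time. We have $r$ nested matrices, far too many to preprocess. We therefore treat only every $b$th one, which we call a \emph{checkpoint}, and we store the $b\times b$ diagonal blocks of the inverse factors. These blocks bridge the gaps between checkpoints, and no further linear systems have to be preprocessed.

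\section{Contributions}

The main result is Theorem~\ref{thm:main}, a trade-off between storage and retrieval for any sparse matrix over any field. It applies to the \emph{standard} decomposition, by which we mean the output of Algorithm~1 of \cite{HGZH}. The table below gives worst-case bounds for the boundary matrix of a simplicial complex with $N$ simplices, up to logarithmic factors.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & storage & one representative & any row or column\\
\midrule
all factors stored & $N^2$ & $N$ & $N$\\
a Wiedemann solve per look-up & $N$ & $N^2$ & --\\
Hang et al.\ \cite{HGZH} & $N^2$ & $N^2$ & $N^2$\\
\midrule
Theorem~\ref{thm:main}, $k=\lceil r^{1/3}\rceil$ & $N^{5/3}$ & $N^{5/3}$ & $N^{2}$\\
Theorem~\ref{thm:main}, $k=\lceil r^{1/2}\rceil$ & $N^{7/4}$ & $N^{3/2}$ & $N^{7/4}$\\
\bottomrule
\end{tabular}
\end{center}

In the last two lines, the final column also bounds the product of a factor with an arbitrary vector. We know of no earlier scheme with subquadratic worst-case bounds on both storage and retrieval for general complexes. For a matrix with $\Ot(N)$ rows, columns and nonzero entries, both tables can be built from $D$ alone within their own memory bounds (Theorem~\ref{thm:build}).

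Over $\mathbb R$ and $\mathbb C$, a different construction gives exponent $3/2$ for storage and for all products, at the price of an arbitrarily small error (Theorem~\ref{thm:approx}). This is an existence result in exact arithmetic. Over finite fields, we show that deterministic black-box schemes for arbitrary matrices cannot go below exponent $3/2$ in both storage and time, if each matrix-vector product is charged $r$ operations (Theorem~\ref{thm:lower}).

All these results are asymptotic, and we have not implemented them.

\section{Organization}

We discuss earlier work in \S\ref{sec:lit} and fix notation in \S\ref{sec:notation}. The reduction to LU factorization is in \S\ref{sec:blocks}, and the storage schemes are in \S\ref{sec:storage}. We apply them to persistent (co)homology in \S\ref{sec:duality}, give a construction algorithm in \S\ref{sec:alg}, and prove the lower bound in \S\ref{sec:lower}. Open problems are listed in \S\ref{sec:conclusion}. Appendix~\ref{app} proves the block Krylov lemma used in \S\ref{sec:storage}.

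\section{Related literature}\label{sec:lit}

The $R=DV$ form of the persistence algorithm and its dualities were developed in \cite{CEM,dSMV}. Ripser \cite{Bauer} recomputes reduced columns when they are needed, and \cite{HGZH} extends this lazy approach to all the U-match factors. Reductions designed to limit fill-in are studied in \cite{Sparse}. Morozov and \v{S}kraba \cite{MS} compute the standard representatives in matrix multiplication time, as explicit matrices. Better bounds are known for inputs with small separators or small treewidth \cite{KSS,Sol}. We assume no such structure.

Wiedemann's algorithm \cite{Wie} solves a sparse system in nearly quadratic time and nearly linear space. It and its block versions have been applied to persistence diagrams in \cite{ChK,CK}. Our main tool is the representation of a sparse inverse by Krylov and block Hankel matrices, due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite[Corollary 3.2]{E06}, \cite[Theorem 2.1]{E07}. It rests on the block Hankel inversion formula of \cite{LCC}. Lemma~\ref{lem:krylov} is a variant of their results, and we prove it only to keep the paper self-contained.

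Several other ingredients are familiar. The link between pivot positions and LU factorization is treated in \cite{DPS}, and Lemma~\ref{lem:lu} is a form of it adapted to \cite{HGZH}. Periodic resets with low-rank corrections in between are a standard device in dynamic matrix inversion \cite{San}, where the inverse is kept as a dense array. The eigenvectors of strongly graded matrices are known to approach triangular factors \cite{Ste}. Our lower bound follows the pattern of Yao's bound for inverting permutations with advice \cite{Yao}.

The present work differs from these in two respects.
\begin{enumerate}
\item It represents the \emph{triangular factors} of a sparse matrix for a prescribed pivot order, and the inverses of all its leading principal submatrices. The representation in \cite{E06,E07} concerns a single inverse.
\item Its bounds hold however dense those factors are.
\end{enumerate}

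\section{Notation and conventions}\label{sec:notation}

Write $[p]=(1,\dots,p)$. For index sequences $I$ and $J$, $D_{IJ}$ is the submatrix with rows $I$ and columns $J$, in the order listed. For a square matrix $A$ we put $A_p=A_{[p][p]}$. The symbol $\equiv$ means equality after a stated reordering of rows and columns.

Time counts operations in $\K$ and on indices, and storage counts field elements and indices. We make no claim about bit lengths over infinite fields. The notation $\Ot$ hides polylogarithmic factors. Over any field, multiplication of polynomials and multipoint evaluation take nearly linear time. So does multiplication of a vector by a Toeplitz or Hankel matrix \cite{CaK,GG}. Randomized algorithms may sample from a finite subset of the field.

The \emph{standard decomposition} of $D$ is obtained as follows \cite[Algorithm 1]{HGZH}. Process the rows from bottom to top. While the leftmost nonzero entry of the current row lies in the same column as that of a finished row, cancel it by subtracting a multiple of the finished row. Let $R^{-1}$ record these operations. If finished row $i$ has its leftmost nonzero entry in column $j$, call that entry $M[i,j]$, and let $\row_j(C^{-1})$ be the finished row divided by $M[i,j]$. The remaining entries of $M$ are zero, and the remaining rows of $C^{-1}$ are unit vectors. Then $R^{-1}D=MC^{-1}$.

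Let $\kappa=(\kappa_1<\dots<\kappa_r)$ list the pivot columns, and let $\sigma_p$ be the row matched to $\kappa_p$. Thus $\sigma=(\sigma_1,\dots,\sigma_r)$ is a reordering of $\rho$. The non-pivot rows and columns are $\bar\rho$ and $\bar\kappa$. We assume $r\geq1$ and put
\[
A=D_{\sigma\kappa},\qquad \Lambda=M_{\sigma\kappa},\qquad \alpha=\nnz(A),\qquad \nu=m+n+\nnz(D),
\]
where $\nnz$ counts nonzero entries. The matrix $\Lambda$ is diagonal and invertible. In $O(\nu)$ operations we can copy $A$ out of $D$, or multiply a vector by any submatrix of $D$.

\section{Block submatrices}\label{sec:blocks}

\begin{lemma}\label{lem:lu}
In the standard decomposition, $L=R_{\sigma\sigma}$ is lower unitriangular, $U=(C^{-1})_{\kappa\kappa}$ is upper unitriangular, and $A=L\Lambda U$. Put $X=U^{-1}$ and $Y=L^{-1}$. Index $R^{\pm1}$ by $(\sigma,\bar\rho)$ and $C^{\pm1}$ by $(\kappa,\bar\kappa)$. Then
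\begin{equation}\label{eq:blocks}
\begin{aligned}
R&\equiv\begin{pmatrix}AX\Lambda^{-1}&0\\ D_{\bar\rho\kappa}X\Lambda^{-1}&I\end{pmatrix},
&\quad C&\equiv\begin{pmatrix}X&-A^{-1}D_{\sigma\bar\kappa}\\0&I\end{pmatrix},\\[4pt]
R^{-1}&\equiv\begin{pmatrix}Y&0\\-D_{\bar\rho\kappa}A^{-1}&I\end{pmatrix},
&\quad C^{-1}&\equiv\begin{pmatrix}\Lambda^{-1}YA&\Lambda^{-1}YD_{\sigma\bar\kappa}\\0&I\end{pmatrix}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Only pivot rows are ever subtracted, and each subtraction moves the leftmost nonzero entry of the current row to the right. Row $\sigma_p$ finishes with that entry in column $\kappa_p$, so only rows $\sigma_s$ with $s<p$ are subtracted from it. By induction on $p$, $\row_{\sigma_p}(R^{-1})$ is a unit vector plus a vector supported on $\sigma_1,\dots,\sigma_{p-1}$. A non-pivot row of $R^{-1}$ is likewise a unit vector plus a vector supported on $\sigma$.

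Hence $R^{-1}$, and so also $R$, is lower unitriangular in the order $(\sigma,\bar\rho)$, with an identity block at $\bar\rho$. The shape of $C^{-1}$ is immediate from its definition. For some blocks $F$ and $F'$, the equation $D=RMC^{-1}$ therefore reads
\[
\begin{pmatrix}A&D_{\sigma\bar\kappa}\\D_{\bar\rho\kappa}&*\end{pmatrix}
=\begin{pmatrix}L&0\\F&I\end{pmatrix}
\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix}
\begin{pmatrix}U&F'\\0&I\end{pmatrix}.
\]
This gives $A=L\Lambda U$, $F=D_{\bar\rho\kappa}X\Lambda^{-1}$ and $F'=\Lambda^{-1}YD_{\sigma\bar\kappa}$, which are the formulas for $R$ and $C^{-1}$. Inverting them and using $A^{-1}=X\Lambda^{-1}Y$ gives the other two.
\end{proof}

In particular every $A_p=L_p\Lambda_pU_p$ is invertible, and $r\le\alpha\le r^2$. The next identities express a panel of $X$ or $Y$ through one diagonal block and one smaller inverse.

\begin{lemma}[Panel identities]\label{lem:panel}
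Let $0\le t<p\le r$ and $J=(t+1,\dots,p)$. Then
\begin{gather}
X_{[p]J}=\begin{pmatrix}-A_t^{-1}A_{[t]J}\\ I\end{pmatrix}X_{JJ},
\qquad
Y_{J[p]}=Y_{JJ}\begin{pmatrix}-A_{J[t]}A_t^{-1}& I\end{pmatrix},\label{eq:panel}\\[4pt]
A_p^{-1}=\begin{pmatrix}A_t^{-1}&0\\0&0\end{pmatrix}+X_{[p]J}\,\Lambda_{JJ}^{-1}\,Y_{J[p]}.\label{eq:nested}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $AX=L\Lambda$ is lower triangular, so its $([t],J)$ block vanishes. Since $X$ is upper triangular, this block equals $A_tX_{[t]J}+A_{[t]J}X_{JJ}$. That proves the first identity. The second follows in the same way from $YA=\Lambda U$. For \eqref{eq:nested}, split the inner index of $A_p^{-1}=X_p\Lambda_p^{-1}Y_p$ into $[t]$ and $J$.
\end{proof}

\section{Compressed storage and lazy retrieval}\label{sec:storage}

Throughout this section $k$ is a positive integer and
\[
\tau=\frac{\alpha r}{k}+rk .
\]
Note that $\alpha\le\tau$.

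\subsection{One checkpoint}

Let $B\in\K^{t\times t}$, where $t=dk$. For parameters $\delta_1,\dots,\delta_t$ and $\gamma_1,\dots,\gamma_d$, put $\Delta=\diag(\delta_1,\dots,\delta_t)$ and $V=(\gamma_1I_k\ \cdots\ \gamma_dI_k)^T$. Define
\begin{gather*}
K(B)=\begin{pmatrix}V&\Delta BV&\cdots&(\Delta B)^{d-1}V\end{pmatrix},\\
h_s=V^TB(\Delta B)^sV,\qquad H_e=(h_{i+j})_{0\le i,j<e}.
\end{gather*}

\begin{lemma}[after \cite{E06,E07,LCC}]\label{lem:krylov}
Suppose that all leading principal submatrices of $B$ are invertible.
\begin{enumerate}
\item The product $\pi=\prod_{e=1}^d\det H_e$ is a nonzero polynomial in the parameters, of degree at most $2t^3$.
\item At a point where $\pi\neq0$ we have $B^{-1}=K(B)\,H_d^{-1}\,K(B^T)^T$. The matrix $H_d^{-1}$ has a description of size $O(tk)$, from which it can be multiplied by a vector, on either side, in $\Ot(tk)$ operations.
\item Given $h_0,\dots,h_{2d-1}$, one can test whether $\pi\ne0$, and if so find this description, by $O(d^2)$ sums, products and inversions of $k\times k$ matrices. Only $O(d)$ such matrices are held at a time.
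\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Draw the parameters from a set of at least $4t^3$ elements. By the Schwartz--Zippel lemma \cite{GG}, $\pi\neq0$ with probability at least $1/2$. If $\K$ is too small, use an extension field of degree $O(\log t)$. This costs only polylogarithmic factors, and $B^{-1}$ still maps vectors over $\K$ to vectors over $\K$.

A \emph{checkpoint} for $B$ consists of parameters with $\pi\neq0$ and the description of $H_d^{-1}$. Its size is $\Ot(tk)$. By Horner's rule, $K(B)$ is applied to a vector with $d-1$ products by $B$ and $O(td)$ further operations. Its transpose is applied by generating the $d$ Krylov vectors in turn, and $K(B^T)$ is handled in the same way. Taking $B=A_t$, and using $td\le\alpha r/k$, we obtain the following.

\begin{corollary}\label{cor:one}
If $k$ divides $t\le r$, a checkpoint for $A_t$ has size $\Ot(rk)$. With it, $A_t^{-1}$ can be multiplied by a vector, on either side, in $\Ot(\tau)$ operations. These include $\Ot(r/k)$ products with $A_t$ or its transpose.
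\end{corollary}

\subsection{Lazy retrieval of rows, columns and products}

Let $b$ be a multiple of $k$. Cut $[r]$ into consecutive intervals of length $b$, the last possibly shorter. The \emph{$(k,b)$-table} consists of
\begin{enumerate}
\item the diagonal blocks $X_{JJ}$ and $Y_{JJ}$ for each interval $J$, and
\item a checkpoint for $A_t$ for each positive multiple $t\le r$ of $b$.
\end{enumerate}
Its size is $\Ot(rb+r^2k/b)$.

\begin{proposition}\label{prop:table}
Suppose we are given $A$, $\Lambda$ and the $(k,b)$-table.
\begin{enumerate}
\item Any column of $X$ or row of $Y$ can be computed in $\Ot(\tau+b^2)$ operations. So can the product of $A_p^{-1}$ with a vector, on either side, for any $p\le r$.
\item The product of $X$ or $Y$ with a vector, on either side, can be computed in $\Ot(\lceil r/b\rceil(\tau+b^2))$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $p$, let $t$ be the largest multiple of $b$ below $p$, and let $J=(t+1,\dots,p)$. The blocks $X_{JJ}$ and $Y_{JJ}$ are part of the table. Either $t=0$ or $A_t$ has a checkpoint.

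By \eqref{eq:panel}, multiplying $X_{[p]J}$ or $Y_{J[p]}$ by a vector, on either side, takes three steps. They are a product with a stored block, a product with a submatrix of $A$, and a product with $A_t^{-1}$. These cost $O(b^2)$, $O(\alpha)$ and $\Ot(\tau)$. The last column of $X_{[p]J}$, padded with zeros, is $\col_p(X)$. The last row of $Y_{J[p]}$ gives $\row_p(Y)$ likewise. Together with \eqref{eq:nested}, this proves the first claim.

For the second claim, split $X$ by columns and $Y$ by rows according to the $\lceil r/b\rceil$ intervals. Each piece is a panel of the kind just treated, padded with zeros.
\end{proof}

\begin{theorem}[Subquadratic storage and retrieval]\label{thm:main}
Let $\K$ be any field, let $D\in\K^{m\times n}$ have rank $r$, and let $RM=DC$ be its standard decomposition. For every $k$ with $1\le k\le r$ there is a table of size
\[
\Ot\big(r^{3/2}k^{1/2}\big)
\]
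with the following properties. Given $D$, $M$ and the table, a deterministic algorithm computes exactly
\begin{enumerate}
\item any column of $R$ or $C$, and any row of $R^{-1}$ or $C^{-1}$, in $O(\nu)+\Ot(\tau)$ operations;
\item the product of $R$, $R^{-1}$, $C$ or $C^{-1}$ with any vector, on either side, in $O(\nu)+\Ot\big(\tau\sqrt{r/k}\,\big)$ operations. This includes every row and column of the four matrices.
\end{enumerate}
In particular, for $k=\lceil\sqrt\alpha\,\rceil$ the table has size $\Ot(r^{3/2}\alpha^{1/4})$, and the two bounds are $O(\nu)+\Ot(r\alpha^{1/2})$ and $O(\nu)+\Ot(r^{3/2}\alpha^{1/4})$.
\end{theorem}

\begin{proof}
Take the $(k,b)$-table with $b=k\lceil\sqrt{r/k}\,\rceil$. Then $\sqrt{rk}\le b\le2\sqrt{rk}$, so the table has the stated size. Moreover $b^2\le4\tau$ and $\lceil r/b\rceil\le2\sqrt{r/k}$.

Each nontrivial block in \eqref{eq:blocks} is a product of at most three factors. These are taken from $X$, $Y$, $A^{-1}$, $\Lambda^{-1}$ and the submatrices of $D$. The second claim therefore follows from Proposition~\ref{prop:table}.

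In the formulas for $R$ and $C$, the matrix $Y$ does not occur, and $X$ has only a diagonal matrix to its right. A column of $R$ or $C$ thus needs at most one column of $X$, one product with $A^{-1}$, and one product with $D$. Symmetrically, a row of $R^{-1}$ or $C^{-1}$ needs at most one row of $Y$, one product with $A^{-1}$, and one product with $D$. The first claim follows from Proposition~\ref{prop:table}(1).
\end{proof}

\begin{remark}
The retrieval theorem of \cite{HGZH} applies to every proper decomposition, whereas ours fixes one. Some such choice is necessary. If $D=I_r$, then $TI=IT$ is a proper decomposition for every upper unitriangular $T$. Over a finite field, telling these apart takes $r(r-1)/2$ stored symbols.
\end{remark}

\begin{remark}
The standard column algorithm on $D$ is, step for step, the row algorithm on the anti-transpose of $D$. Apply Theorem~\ref{thm:main} to that matrix, and let $V_{\rm std}$ be the matrix of column operations. Then the columns of $V_{\rm std}$ and $DV_{\rm std}$, and the rows of $V_{\rm std}^{-1}$, are available at the first of the two costs.
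\end{remark}

\subsection{Real and complex coefficients}

Over $\mathbb R$ or $\mathbb C$, all the checkpoints can be replaced by a single one if we accept an arbitrarily small error. The idea is that $X$ is a limit of eigenvector matrices of sparse matrices.

\begin{theorem}\label{thm:approx}
In the setting of Theorem~\ref{thm:main}, let $\K$ be $\mathbb R$ or $\mathbb C$, and let $\varepsilon>0$. There is a table of $O(rk)$ numbers that represents four matrices, entrywise within $\varepsilon$ of $R$, $R^{-1}$, $C$ and $C^{-1}$. Given $D$, $M$ and the table, each of them can be multiplied by a vector, on either side, in $O(\nu)+\Ot(\tau)$ exact arithmetic operations. The implied constants do not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
By \eqref{eq:blocks} and $A^{-1}=X\Lambda^{-1}Y$, it suffices to represent arbitrarily good approximations to $X$ and $Y$. Transposing $A$ exchanges $X$ with $Y^T$, so we treat only $X$. After padding $A$ with an identity block, we may assume that $r=dk$.

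\emph{Step 1: eigenvectors.} Fix $p$. Consider the following equations, with parameters $\eta_i$ for $i\neq p$. The unknowns are a scalar $\theta$ and a vector $v$ with $v[p]=1$.
\[
(Av)[i]=\eta_i\theta\,v[i]\quad(i<p),\qquad (Av)[p]=\theta,\qquad \theta\,v[i]=\eta_i\,(Av)[i]\quad(i>p).
\]
Since $AX=L\Lambda$, a solution at $\eta=0$ is $v=\col_p(X)$ and $\theta=\Lambda[p,p]\neq0$.

The Jacobian there is invertible. Indeed, let $(\dot v,\dot\theta)$ lie in its kernel, with $\dot v[p]=0$. The last group of equations forces $\dot v[i]=0$ for $i>p$. The first group then forces $\dot v=0$, because $A_{p-1}$ is invertible. The middle equation gives $\dot\theta=0$. By the implicit function theorem, for all small $\eta$ there is a solution, and its vector $v$ tends to $\col_p(X)$ as $\eta\to0$.

Now let $\Delta$ be invertible, and take $\eta_i=\delta_p/\delta_i$ for $i<p$ and $\eta_i=\delta_i/\delta_p$ for $i>p$. The equations become $\Delta Av=\delta_p\theta v$. If all ratios $|\delta_{i+1}/\delta_i|$ are small enough, this applies to every $p$ at once. We obtain
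\[
\Delta AZ=Z\Theta,
\]
with $\Theta$ diagonal and $Z$ as close to $X$ as we wish.

\emph{Step 2: representation.} The condition on the ratios defines a nonempty open set of parameters. The nonzero polynomial $\pi$ of Lemma~\ref{lem:krylov}, for $B=A$, cannot vanish on all of it. Choose parameters in this set with $\pi\ne0$. Then
\[
Z=A^{-1}AZ=K(A)\,H_d^{-1}\,\mathcal V,\qquad\text{where }\mathcal V=K(A^T)^TAZ .
\]
For $0\le i<d$, block row $i$ of $\mathcal V$ is
\[
V^T(A\Delta)^iAZ=V^TA(\Delta A)^iZ=W\Theta^i,\qquad\text{where }W=V^TAZ\in\K^{k\times r}.
\]
Store $W$, $\Theta$ and the checkpoint, which together comprise $O(rk)$ numbers.

It remains to multiply by $\mathcal V$. For each row $w$ of $W$, the $d$ numbers $w\Theta^ix$ are the first Taylor coefficients of $\sum_p w[p]x[p]/(1-\Theta[p,p]z)$. Adding the fractions in a balanced tree and dividing power series finds them in $\Ot(r)$ operations. So $\mathcal Vx$ costs $\Ot(rk)$. A product $y^T\mathcal V$ amounts to evaluating $k$ polynomials of degree less than $d$ at the $r$ diagonal entries of $\Theta$, and also costs $\Ot(rk)$. Products with $K(A)$ and $H_d^{-1}$ cost $\Ot(\tau)$ as before.
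\end{proof}

For $\alpha=\Ot(r)$ and $k=\lceil\sqrt r\,\rceil$, both the table size and $\tau$ are $\Ot(r^{3/2})$. We claim no bound on the precision of the stored numbers, so this is not a floating-point algorithm.

\section{Lazy global duality}\label{sec:duality}

Let $D$ be the total boundary matrix of a filtered chain complex, with one cell entering at each step. We use the following result of \cite{CEM,dSMV}, as stated in \cite[\S1.2]{HGZH}. Suppose that $E$ is invertible, upper triangular and dimension-preserving, and that $E^{-1}DE$ has at most one nonzero entry in each row and column. Then the columns of $E$ contain a cycle basis for persistent homology, and the rows of $E^{-1}$ contain a cocycle basis for persistent relative cohomology.

Both $E$ and $E^{-1}$ can be read from one standard decomposition, with no further inversion. Write $\Pi_\rho$ and $\Pi_\kappa$ for the coordinate projections onto $\rho$ and $\kappa$.

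\begin{lemma}\label{lem:jordan}
The matrix $E=R\,\Pi_\rho+C(I-\Pi_\rho)$ is upper unitriangular and dimension-preserving. It satisfies $E^{-1}DE=M$ and
\[
E^{-1}=\Pi_\kappa C^{-1}+(I-\Pi_\kappa)R^{-1}.
\]
\end{lemma}

\begin{proof}
The reduction only combines rows of equal dimension. Hence $R$, $C$ and $E$ preserve dimension, and all three are upper unitriangular.

If $j\in\rho$, then $\col_j(R)$ lies in the column space of $D$. If $i\in\kappa$, then $\row_i(C^{-1})$ lies in the row space of $D$. Since $D^2=0$,
\begin{equation}\label{eq:orth}
(C^{-1}R)[i,j]=0\qquad(i\in\kappa,\ j\in\rho).
\end{equation}
The matrix $C^{-1}R$ has unit diagonal, so $\rho$ and $\kappa$ are disjoint.

We compare the columns of $DE$ and $EM$. For $j\in\rho$ both vanish, since $\col_j(R)$ is a boundary and $j\notin\kappa$. For $j\notin\rho$, we have $\col_j(DE)=\col_j(RM)=\col_j(EM)$, because the nonzero rows of $M$ lie in $\rho$. Thus $DE=EM$.

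Finally, multiply row $i$ of the proposed inverse by column $j$ of $E$. If $i\in\kappa$ and $j\notin\rho$, we get an entry of $C^{-1}C$. If $i\notin\kappa$ and $j\in\rho$, we get an entry of $R^{-1}R$. If $i\in\kappa$ and $j\in\rho$, then $i\ne j$ and we get $0$ by \eqref{eq:orth}. In the remaining case, \eqref{eq:blocks} shows that the row is $e_i^T$ plus a vector supported on $\rho$, and the column is $e_j$ plus a vector supported on $\kappa$. Since $i\notin\kappa$, $j\notin\rho$ and $\rho\cap\kappa=\emptyset$, their product is $e_i^Te_j$.
\end{proof}

\begin{corollary}\label{cor:ph}
Consider a filtered simplicial complex with $N$ simplices, over any field.
\begin{enumerate}
\item With storage $\Ot(N^{7/4})$, any column of $E$ or row of $E^{-1}$ can be retrieved in $\Ot(N^{3/2})$ operations. Any chain or cochain can be converted to or from these bases in $\Ot(N^{7/4})$ operations.
\item With storage $\Ot(N^{5/3})$, any column of $E$ or row of $E^{-1}$ can be retrieved in $\Ot(N^{5/3})$ operations.
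\end{enumerate}
\end{corollary}

\begin{proof}
A simplex with $s$ vertices has $2^s-1\le N$ nonempty faces. Each column of $D$ therefore has at most $\log_2(N+1)$ nonzero entries. So $\alpha\le r\log_2(N+1)$ and $\nu=\Ot(N)$. Apply Lemma~\ref{lem:jordan} and Theorem~\ref{thm:main}, with $k=\lceil r^{1/2}\rceil$ and $k=\lceil r^{1/3}\rceil$ respectively.
\end{proof}

\section{Factorization algorithm}\label{sec:alg}

A small table would be of little use if building it required the dense factors. It does not, because the part already built can be used to find the next pivot.

\medskip
\noindent\textbf{Algorithm 1.} The input is $D$ and integers $k$ and $b$, with $k$ dividing $b$. Start with $p=0$ and an empty table. Write $\sigma'$ and $\kappa'$ for the $p$ pivot rows and columns found so far. For $j=1,\dots,n$:
\begin{enumerate}
\item Use the table to compute $x=A_p^{-1}D_{\sigma' j}$. Put $w=\col_j(D)-D_{[m]\kappa'}\,x$. If $w=0$, go on to the next $j$.
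\item Let $i$ be the largest index with $w[i]\ne0$. Use the table to compute $y=D_{i\kappa'}A_p^{-1}$.
\item Increase $p$ by one, and set $\sigma_p=i$, $\kappa_p=j$ and $M[i,j]=w[i]$.
\item Regard $(-x,1)$ as $\col_p(X)$ and $(-y,1)$ as $\row_p(Y)$. Store only their entries in the interval that contains $p$.
\item If $b$ divides $p$, draw parameters for $A_p$ until $\pi\neq0$, and store the checkpoint.
\end{enumerate}

\begin{theorem}\label{thm:build}
Suppose that $m$, $n$ and $\nnz(D)$ are at most $N$. Let $1\le k\le\sqrt N$ and $b=k\lceil\sqrt{N/k}\,\rceil$. Algorithm~1 returns $M$ and the $(k,b)$-table of the standard decomposition, and its output is always correct. It uses $\Ot(N^{3/2}k^{1/2})$ memory and an expected $\Ot(N^3/k)$ operations. The table supports the two kinds of request in Theorem~\ref{thm:main} in $\Ot(N^2/k)$ and $\Ot(N^{5/2}/k^{3/2})$ operations.
\end{theorem}

\begin{proof}
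\emph{Correctness.} Assume that the first $j-1$ columns have been handled correctly and contain $p$ pivots. The current table is then the $(k,b)$-table of $A_p=L_p\Lambda_pU_p$, so Proposition~\ref{prop:table} computes $x$ and $y$.

By \eqref{eq:blocks} and triangularity, $\col_j(C)$ is $e_j$ plus a vector supported on $\kappa'$. Its image under $D$ is $\col_j(RM)$. This image is zero if $j\notin\kappa$, and equals $M[\sigma_{p+1},j]\col_{\sigma_{p+1}}(R)$ if $j=\kappa_{p+1}$. In both cases it vanishes on the rows $\sigma'$, because $L$ is lower triangular. Hence $\col_j(C)$ equals $-x$ on $\kappa'$, and $w=\col_j(RM)$.

Since $R$ is upper unitriangular, steps 1--3 find the next pivot and its value. Step~4 is \eqref{eq:panel} for a panel of width one. Step~5 accepts only parameters that pass the test of Lemma~\ref{lem:krylov}(3).

\emph{Cost.} We have $r,\alpha\le N$, $b^2\le4Nk$ and $Nk\le N^2/k$. The table size and the retrieval bounds now follow as in Theorem~\ref{thm:main}. Steps 1--4 cost $\Ot(N^2/k)$ for each column.

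There are at most $\sqrt{N/k}$ checkpoints, each needing at most two draws on average. For one draw, the blocks $h_s$ are found by applying $A_p$ to a matrix with $k$ columns, $O(N/k)$ times in succession. This takes $\Ot(N^2)$ operations and $\Ot(Nk)$ memory.

Over any field, $k\times k$ matrices can be multiplied, tested for singularity and inverted in $O(k^{5/2})$ operations \cite{CW,BH}. The space used is therefore at most $O(k^{5/2})=O(Nk)$. By Lemma~\ref{lem:krylov}(3), the rest of a draw costs $\Ot((N/k)^2k^{5/2})=\Ot(N^2k^{1/2})$. All checkpoints together cost $\Ot(N^{5/2})$, which is $\Ot(N^3/k)$.
\end{proof}

Tables with the bounds of Corollary~\ref{cor:ph} are thus built in expected time $\Ot(N^{5/2})$ and $\Ot(N^{8/3})$ respectively. This is slower than \cite{MS}, but no dense factor is ever held in memory.

\section{Limits of compression}\label{sec:lower}

Our retrieval algorithms need $D$ only through matrix-vector products. We now bound what such \emph{black-box} schemes can achieve.

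Let $\K=\mathbb F_q$, and consider the matrices $D=(W\ \ I_r)$ with $W\in\K^{r\times r}$ invertible. The first $r$ columns are the pivot columns. By \eqref{eq:blocks}, $\col_{r+j}(C)$ is $-W^{-1}e_j$ stacked on $e_j$.

\begin{theorem}\label{thm:lower}
Let $r\ge8$ and $0\le Q\le r/2-1$. Suppose that each such $D$ is assigned a table in $\K^S$. Suppose also that a deterministic procedure, given the table and $j$, returns $\col_{r+j}(C)$ after at most $Q$ products of $D$ with row or column vectors, and with no other access to $D$. Then
\[
S>\frac{r^2}{16(Q+1)}-2 .
\]
\end{theorem}

\begin{proof}
A product with $D$ can be simulated by one product with $W$. Fix any table, and let $W$ be uniformly distributed over \emph{all} $r\times r$ matrices. We run an experiment with $\ell=\lfloor r/(2Q+2)\rfloor$ rounds. At each moment, let $\mathcal X$ be the span of the vectors $x$ for which $Wx$ has been requested. Define $\mathcal Y$ likewise for the products $y^TW$. The products seen so far determine $W\mathcal X$.

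In each round, choose the least $j$ with $e_j\notin W\mathcal X$, and run the procedure on $j$. Abandon the experiment if the procedure exceeds $Q$ products or gives no output. Otherwise request $Wx$, where $x$ is the upper half of the output. The round \emph{succeeds} if now $e_j\in W\mathcal X$. At most $\ell(Q+1)\le r/2$ products are requested in all, so a suitable $j$ always exists. If $W$ is invertible and the fixed table is the one assigned to it, then every round succeeds.

In a successful round, some request $Wx$ is the first to bring $e_j$ into $W\mathcal X$. With $\mathcal X$ and $\mathcal Y$ taken just before that request, we must have
\[
x\notin\mathcal X\qquad\text{and}\qquad Wx\in W\mathcal X+\K e_j .
\]
Given the earlier answers, $W$ is uniform on a coset of $\{Z:Z\mathcal X=0,\ \mathcal Y^TZ=0\}$. For $x\notin\mathcal X$, the vector $Wx$ is therefore uniform on an affine space of dimension $r-\dim\mathcal Y$. The displayed event has conditional probability at most
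\[
q^{\dim\mathcal X+1-(r-\dim\mathcal Y)}\le q^{-r/2}.
\]
So each round succeeds with conditional probability at most $(Q+1)q^{-r/2}$.

The matrix $W$ is invertible with probability $\prod_{i=1}^r(1-q^{-i})>1/4\ge q^{-2}$. A union bound over the $q^S$ tables gives
\[
q^{-2}<q^S\big((Q+1)q^{-r/2}\big)^{\ell}.
\]
Thus $S>\ell\,(r/2-\log_q(Q+1))-2$. Finally, $\ell\ge r/(4Q+4)$, and $\log_q(Q+1)\le\log_2(r/2)\le r/4$ for $r\ge8$.
\end{proof}

If each product is charged $r$ operations, it follows that the table size or the retrieval time is $\Omega(r^{3/2})$. For the non-pivot columns used in the proof, and fixed $q$, the trade-off is tight up to logarithmic factors. Those columns need only $M$ and one checkpoint, for $A$ padded to a multiple of $k$, so Corollary~\ref{cor:one} gives $S=\Ot(rk)$ and $Q=\Ot(r/k)$.

The hard matrices in the proof are dense. The theorem therefore limits black-box methods, and does not apply to methods that inspect the entries of a sparse matrix.

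\section{Conclusion}\label{sec:conclusion}

The standard U-match decomposition of a simplicial boundary matrix can be built, stored and queried without quadratic memory, and each query takes subquadratic time. This holds over every field and for every filtration, whatever the fill-in.

A gap remains between our exact exponents, $5/3$ and $7/4$, and the exponent $3/2$ of Theorems~\ref{thm:approx} and~\ref{thm:lower}. We do not know whether the limit in Theorem~\ref{thm:approx} can be replaced by an exact construction of the same cost. Nor do we know whether nearly linear storage is compatible with subquadratic retrieval. On the practical side, one could keep sparse panels explicitly and place checkpoints only where fill-in occurs. Whether this helps on real data is a question for experiment.

\appendix

\section{Block Krylov identities and proof of Lemma~\ref{lem:krylov}}\label{app}

\subsection{Nonvanishing}

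We first show, by induction on $d$, that $\det K(B)$ is a nonzero polynomial. The argument follows \cite[Theorem 2.1]{E07}. For $d=1$ the determinant is $\gamma_1^k$.

For $d>1$, let $B'$, $\Delta'$ and $V'$ be the parts of $B$, $\Delta$ and $V$ on the first $t-k$ coordinates. Let $B''$ be the upper right $(t-k)\times k$ block of $B$. Set the last $k$ entries of $\Delta$ to zero. The last block row of $K(B)$ becomes $(\gamma_dI\ \ 0\ \cdots\ 0)$. For $i\ge1$, the upper part of $(\Delta B)^iV$ becomes $(\Delta'B')^{i-1}F$, where $F=\Delta'B'V'+\gamma_d\Delta'B''$. Thus $\det K(B)$ specializes to
\[
\pm\gamma_d^k\,\det\begin{pmatrix}F&\Delta'B'F&\cdots&(\Delta'B')^{d-2}F\end{pmatrix}.
\]
At $\gamma_d=0$ the last determinant equals $\det(\Delta'B')\det K(B')$, which is a nonzero polynomial by induction. This proves the claim, and the claim applies equally to $B^T$.

Block $(i,j)$ of $K(B^T)^TBK(B)$ is $V^T(B\Delta)^iB(\Delta B)^jV=h_{i+j}$. Hence
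\begin{equation}\label{eq:hankel}
H_d=K(B^T)^T\,B\,K(B),
\end{equation}
and $\det H_d$ is a nonzero polynomial. For $e<d$, set $\delta_i=0$ for $i>ek$ and $\gamma_i=0$ for $i>e$. This turns $H_e$ into the corresponding matrix for $B_{ek}$, so $\det H_e$ is nonzero as well.

The entries of $h_s$ have degree at most $s+2$. So $\det H_e$ has degree at most $ke(e+1)$, and $\pi$ has degree at most $2kd^3\le2t^3$. This proves part~1. Wherever $\pi\ne0$, all three factors in \eqref{eq:hankel} are invertible, which gives the formula for $B^{-1}$ in part~2.

\subsection{The inverse of the Hankel matrix}

Assume that $H_1,\dots,H_d$ are invertible. For polynomials $u=\sum u_iz^i$ and $v=\sum v_jz^j$ with $k\times k$ coefficients, put
\[
\langle u,v\rangle=\sum_{i,j}u_i\,h_{i+j}\,v_j .
\]
Then $\langle zu,v\rangle=\langle u,zv\rangle$. Since $H_e$ is invertible, for $0\le e\le d$ there are unique monic polynomials $f_e$ and $g_e$ of degree $e$ with $\langle f_e,z^i\rangle=\langle z^i,g_e\rangle=0$ for $i<e$. In particular $\langle f_s,g_e\rangle=0$ for $s\neq e$. For $e<d$ define
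\[
G_e=\langle f_e,g_e\rangle,\qquad T_e=\langle f_e,zg_e\rangle .
\]

Let $\mathbf F$ have the coefficients of $f_0,\dots,f_{d-1}$ as its block rows. Let $\mathbf G$ have those of $g_0,\dots,g_{d-1}$ as its block columns. Both matrices are block unitriangular, and $\mathbf FH_d\mathbf G=\diag(G_0,\dots,G_{d-1})$. So each $G_e$ is invertible, and the blocks $\Omega_{ij}$ of $H_d^{-1}$ satisfy
\begin{equation}\label{eq:kernel}
\sum_{0\le i,j<d}\Omega_{ij}x^iy^j=\sum_{e<d}g_e(x)\,G_e^{-1}f_e(y).
\end{equation}

Expand $zg_e-g_{e+1}$ in terms of $g_0,\dots,g_e$, and pair the result with each $f_s$. The pairing is $\langle zf_s,g_e\rangle$. It equals $T_e$ for $s=e$, equals $G_e$ for $s=e-1$, and vanishes for $s<e-1$. Treating $zf_e-f_{e+1}$ symmetrically, we get
\begin{equation}\label{eq:three}
\begin{aligned}
zg_e&=g_{e+1}+g_eG_e^{-1}T_e+g_{e-1}G_{e-1}^{-1}G_e,\\
zf_e&=f_{e+1}+T_eG_e^{-1}f_e+G_eG_{e-1}^{-1}f_{e-1},
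\end{aligned}
\end{equation}
where terms with index $-1$ are omitted. Put
\[
\Gamma_e=g_{e+1}(x)G_e^{-1}f_e(y)-g_e(x)G_e^{-1}f_{e+1}(y),\qquad \Gamma_{-1}=0 .
\]
By \eqref{eq:three}, $(x-y)\,g_e(x)G_e^{-1}f_e(y)=\Gamma_e-\Gamma_{e-1}$. Summing over $e$ and using \eqref{eq:kernel} gives the Christoffel--Darboux identity
\[
(x-y)\sum_{i,j}\Omega_{ij}x^iy^j=\Phi(x)\Psi(y),
\qquad
\Phi=\begin{pmatrix}g_d&-g_{d-1}\end{pmatrix},\quad
\Psi=\begin{pmatrix}G_{d-1}^{-1}f_{d-1}\\ G_{d-1}^{-1}f_d\end{pmatrix}.
\]
Compare the coefficients of $x^{i+1}y^j$, taking blocks with indices out of range to be zero. This gives $\Omega_{ij}-\Omega_{i+1,j-1}=\Phi_{i+1}\Psi_j$, and hence
\[
\Omega_{ij}=\sum_{s=0}^{d-1}\Phi_{i+1+s}\,\Psi_{j-s}.
\]

Thus $H_d^{-1}$ is the product of a block Hankel matrix and a block Toeplitz matrix. They are described by the $O(dk^2)=O(tk)$ coefficients of $\Phi$ and $\Psi$. After a reordering of coordinates, each consists of $2k^2$ scalar Hankel or Toeplitz matrices of order $d$. A product with a vector, on either side, therefore costs $\Ot(k^2d)=\Ot(tk)$. This completes part~2.

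For part~3, start from $f_0=g_0=I$ and run \eqref{eq:three}, keeping only the last two steps. By orthogonality,
\[
G_e=\langle z^e,g_e\rangle,\qquad T_e=\langle z^{e+1},g_e\rangle+(f_e)_{e-1}G_e,
\]
where $(f_e)_{e-1}$ is the coefficient of $z^{e-1}$ in $f_e$. So each step takes $O(d)$ operations on $k\times k$ matrices. If $H_1,\dots,H_e$ are invertible, then $G_e$ is defined and $\det H_{e+1}=\prod_{s\le e}\det G_s$. The recurrence therefore meets a singular $G_e$ exactly when $\pi=0$, and otherwise produces $\Phi$ and $\Psi$. \qed

\end{document}
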